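\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Nb}{\bar{\mathcal{N}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\AG}{\mathcal{A}_{\mathcal{G}}}
\newcommand{\dt}{\delta t}
\newcommand{\vm}{v_{\max}}
\newcommand{\dm}{d_{\max}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Exact Growth Rates of Online Abstractions]{Exact Growth Rates of Online Decentralized Abstractions near a Generic Unstable Equilibrium}
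\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far the online abstractions of Boskos and Dimarogonas can be reduced for a strongly connected network of agents in $\R^n$, with $C^2$ couplings, that starts at an unstable equilibrium with generic Jacobian. Let $\alpha_1\ge\alpha_2\ge\cdots$ be the real parts of the eigenvalues. Each agent selects its transitions from the current cells of the agents within $m$ hops, and $s_m$ is the size of the smallest such neighborhood. Among abstractions whose time step and relative cell diameters lie below a small fixed threshold, the largest time step over a horizon $T$ has order $e^{-\sigma T}$, where $\sigma=\alpha^+_{ns_m+1}/m$, and the least number of cells per agent has order $e^{(\alpha_1^++\cdots+\alpha_n^++n\sigma)T}$. This holds while the input bound times $e^{\alpha_1T}$ is below a constant, and for arbitrarily long horizons when the couplings are linear. The original sufficient conditions force $\alpha_1$ in place of $\sigma$. They are therefore exponentially suboptimal for almost every unstable Jacobian, although they are optimal for certain special networks.
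\end{abstract}

\maketitle

\section{Introduction}

High level planning for a team of coupled agents is commonly carried out on finite models of the individual agents. These models are useful when their transitions can be enforced by the available inputs, and when they depend only on nearby members of the network. The cost of planning is then governed by the number of cells of each agent and by the number of time steps in the horizon.

Decentralized models of this type were derived by Boskos and Dimarogonas in \cite{BDejc} under global bounds on the dynamics. Their online version \cite{BD}, further developed in \cite{BDfh}, discretizes overapproximations of the agents' reachable sets over a horizon $[0,T]$. Each neighbor is treated there as a disturbance that may move at its maximal speed $M$, and the time step in \cite{BD} is at most of order $\vm/M$, where $\vm$ bounds the inputs. In \cite{BDdeg} an agent uses the cells of all agents within $m$ hops, and the deviation between the predictions of neighboring agents is bounded by a quantity of order $M\dt^m$. These results are sufficient conditions, and the relation between the horizon and the required depth of information is left open in \cite[Section 6]{BD}. Lower bounds are known for related questions. Data rates for control tasks are characterized by entropy in \cite{NEMM}, and for networks in \cite{KD}, while \cite{DG} bounds the size of nondeterministic abstractions of autonomous systems through rate-distortion theory. These works do not address the cost of making transitions enforceable from local discrete information.

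In this paper we find that cost up to constant factors, for strongly connected networks that start at an unstable equilibrium with generic Jacobian. Let $\alpha_1\ge\alpha_2\ge\cdots$ be the real parts of its eigenvalues, let $n$ be the dimension of an agent, and let $s_m$ be the least number of agents in an $m$-hop neighborhood. For sufficiently fine abstractions whose transitions depend on the current cells, we prove that the largest time step and the least number of cells per agent are
\begin{equation}\label{intro}
\dt\asymp\exp\Big(-\frac{\alpha^+_{ns_m+1}}{m}\,T\Big),\qquad
K\asymp\exp\Big(\Big(\alpha_1^++\cdots+\alpha_n^++\frac nm\,\alpha^+_{ns_m+1}\Big)T\Big).
\end{equation}
For linear couplings the horizon can be arbitrarily long. For nonlinear couplings we require $\vm e^{\alpha_1T}$ to be below a constant. The reachable set may then attain a fixed size as $\vm\to0$, so that the nonlinear terms can be much larger than the inputs.

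Thus the cost of decentralization is set by a single eigenvalue, the first one that the least informed agent cannot resolve. This has three consequences. First, the conditions of \cite{BD} force $\alpha_1$ in place of $\alpha^+_{ns_1+1}$, so that for almost every unstable Jacobian the models can be made exponentially smaller with no additional online information. Second, for certain networks no such improvement exists. Third, the time step can be kept independent of the horizon exactly when every agent sees at least as many coordinates as the network has unstable modes. The latter settles one precise form of the question in \cite{BD}.

The improvement comes from the joint reachable set, which is much thinner than the product of the individual ones. The cells of a few agents determine the fastest modes of the whole network, so that most of the neighbors' motion is predictable. This is analogous to the determining nodes of Foias and Temam \cite{FT}, and we prove it with a cone estimate of the kind used for inertial manifolds \cite{FST}. Our feedback is that of \cite{BD} with a different reference trajectory, whose offline selection uses the joint reachable set. The lower bounds allow cells of any shape, new cells at every step, and centralized inputs. For genericity we adapt a Galois argument of Emmrich \cite{Em}.

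Section 2 fixes the notation. Section 3 defines the abstractions and describes the joint reachable set. The control laws are designed in Section 4, and Section 5 contains the lower bounds and the main theorem. Section 6 shows that the hypotheses are generic and gives two examples, and Section 7 concludes.

\section{Preliminaries and Notation}

The Euclidean norm and its induced matrix norm are written $|\cdot|$. The closed ball with center $x$ and radius $R$ is $B(x;R)$, with $B(R):=B(0;R)$. Sums of sets are Minkowski sums, and $a^+:=\max\{a,0\}$.

The agents are indexed by $\N:=\{1,\ldots,N\}$, $N\ge2$, and agent $i$ has neighbors $\N_i\subset\N\setminus\{i\}$. The directed graph $\G$ with edges $(j,i)$, $j\in\N_i$, is assumed \emph{strongly connected}. As in \cite{BDdeg}, the set $\Nb_i^m$ consists of $i$ and all agents with a path of length at most $m$ to $i$. For a fixed $m\ge1$ we put
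\[
d:=nN,\qquad s_m:=\min_{i\in\N}\#\Nb_i^m,\qquad q:=ns_m+1,
\]
so that $2n+1\le q\le d+1$. For $x=(x_1,\ldots,x_N)\in\R^d$ let $P_ix:=x_i$ and $P_i^mx:=(x_j)_{j\in\Nb_i^m}$, with $P_i^0:=P_i$. The first $k$ rows of $P_i$ form the matrix $P_{i,k}$. We write $\AG$ for the space of real $d\times d$ matrices whose $n\times n$ block $(i,j)$ is zero unless $j\in\N_i\cup\{i\}$. Each such matrix propagates information by one hop. Hence, for $k\ge0$,
\begin{equation}\label{hops}
P_i^kz=0\ \Longrightarrow\ P_iA_1\cdots A_jz=0\quad\text{for all }0\le j\le k,\ A_1,\ldots,A_j\in\AG.
\end{equation}

Let $A\in\AG$ be diagonalizable over $\mathbb C$, and let $\alpha_1\ge\cdots\ge\alpha_d$ be the real parts of its eigenvalues. By convention $\alpha_{d+1}^+:=0$. We fix a basis $b_1,\ldots,b_d$ of $\R^d$ made of real eigenvectors and of real and imaginary parts of complex ones, with $b_k$ corresponding to $\alpha_k$. The coordinates of $\zeta$ in this basis are $\zeta^k$, and $\|\zeta\|:=(\sum_k(\zeta^k)^2)^{1/2}$. In these coordinates, $A$ is the sum of ${\rm diag}(\alpha_k)$ and a skew-symmetric matrix commuting with it. Finally, $V_\theta:={\rm span}\{b_k:\alpha_k\ge\theta\}$.

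\begin{dfn}
A $k\times d$ matrix $G$ with $k\le d$ is \emph{transversal} if $\dim GV_\theta=\min\{k,\dim V_\theta\}$ for every $\theta\in\R$.
\end{dfn}

\section{Abstractions and the Joint Reach Set}

We consider the single integrator network
\begin{equation}\label{system}
\dot x_i=f_i(x)+v_i,\quad i\in\N,\qquad x(0)=0,
\end{equation}
where $f_i$ depends only on $x_i$ and $x_j$, $j\in\N_i$. The input set $\U$ consists of the measurable $v$ with $|v_i(t)|\le\vm$ for all $i$ and $t$, and the system is assumed forward complete. Its solution from a state $x$ is $\varphi(t,x;v)$. We call the solutions from $0$ on $[0,T]$ with $v\in\U$ \emph{admissible trajectories}, and define the \emph{joint reach set} $\X(t):=\{\varphi(t,0;v):v\in\U\}$. Our hypotheses are the following.

\smallskip
\noindent\textit{(A1)} The map $f=(f_1,\ldots,f_N)$ is $C^1$ and $f(0)=0$. With $A:=Df(0)$, there is $H\ge0$ such that $|Df(x)-A|\le H|x|$ whenever $H|x|\le1$.

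\noindent\textit{(A2)} The matrix $A$ is diagonalizable over $\mathbb C$, no $\alpha_k$ is zero, and $\alpha_1>0$.

\noindent\textit{(A3)} The following matrices are transversal:
\begin{itemize}
\item[(a)] $P_{i,1},\ldots,P_{i,n}$ and $P_i^m$, for every $i\in\N$;
\item[(b)] $\begin{pmatrix}P_i\\P_iA\end{pmatrix}$, for every $i\in\N$;
\item[(c)] if $s_m<N$, the matrix $\begin{pmatrix}P_p^m\\P_{p,1}A^{m+1}\end{pmatrix}$, for some $p$ with $\#\Nb_p^m=s_m$.
\end{itemize}

\smallskip
Every $C^2$ map with $f(0)=0$ satisfies (A1), and linear maps do so with $H=0$. We show in Section 6 that almost every $A\in\AG$ with $\alpha_1>0$ satisfies (A2) and (A3). Since the system can wait at the origin, the sets $\X(t)$ increase with $t$. We consider horizons with
\begin{equation}\label{horizon}
T\ge2,\qquad H\vm e^{\alpha_1T}\le\eta,
\end{equation}
for a small constant $\eta>0$, and write $\rho_k:=e^{\alpha_k^+T}$. Thus $\rho_1\ge\cdots\ge\rho_{d+1}=1$.

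For the lower bounds we ask of an abstraction only that it offer one enforceable transition at every reachable state.

\begin{dfn}\label{abstraction}
An \emph{abstraction of degree $m$ and resolution $\eps$} over $[0,T]$ consists of:

\noindent\textbullet\; a time step $\dt=T/\ell\le\eps$, with $\ell\in\mathbb N$;

\noindent\textbullet\; for each $i\in\N$ and $0\le\kappa\le\ell$, a finite cover $\cS_i^\kappa$ of $P_i\X(\kappa\dt)$ by nonempty sets of diameter at most $\eps\vm$, called cells;

\noindent\textbullet\; successor maps $F_i^\kappa:\prod_{j\in\Nb_i^m}\cS_j^\kappa\to\cS_i^{\kappa+1}$, for $i\in\N$ and $0\le\kappa<\ell$.

\noindent It is required that whenever $x\in\X(\kappa\dt)$ and $x_j\in S_j\in\cS_j^\kappa$ for all $j\in\Nb_i^m$, there is $v\in\U$ with
\begin{equation}\label{enforce}
P_i\varphi(\dt,x;v)\in F_i^\kappa\big((S_j)_{j\in\Nb_i^m}\big).
\end{equation}
The \emph{size} of the model of agent $i$ is $K_i:=\max_\kappa\#\cS_i^\kappa$.
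\end{dfn}

\begin{rem}
Every well posed discretization of \cite{BD} with time step at most $\eps$ and diameters at most $\eps\vm$ gives an abstraction of degree one. Indeed, \cite[Lemma 3.9]{BD} states that at each cell configuration occupied by a reachable state every agent has a successor, and that any choice of successors is realized by an input in $\U$. Some bound on the diameters is needed, since a single large cell always satisfies \eqref{enforce}.
\end{rem}

\noindent\textit{Conventions.} Replacing $x$ by $x/\vm$ preserves $A$ and turns $H$ into $H\vm$. We therefore take $\vm=1$ in all proofs and in all statements before Theorem \ref{main}. In Sections 3--5 we assume (A1)--(A3) and \eqref{horizon}. Unless stated otherwise, the positive constants $c,C,c_0,\ldots$ depend only on $A$, $\G$ and $m$, and unnumbered ones may change between lines. The numbers $\eta,\eps\le1$ are assumed small enough in terms of these constants.

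We begin with the difference of two trajectories.

\begin{lemma}\label{difference}
(i) Every admissible trajectory satisfies $|x(t)|\le Ce^{\alpha_1t}$. The difference $w=x'-x$ of two admissible trajectories, with inputs $v'$ and $v$, satisfies
\begin{equation}\label{var}
\dot w=(A+E(t))w+v'-v,\qquad |E(t)|\le C\eta e^{-\alpha_1(T-t)},
\end{equation}
where $E:[0,T]\to\AG$ is continuous and $(A+E)w=f(x')-f(x)$.

\noindent(ii) Let $\Theta(t)$ be the transition matrix of $A+E(\cdot)$ from $t_0$ to $t_0+t\le T$, with $0\le t\le1$. If $k\in\{0,m\}$ and $P_i^kz=0$, then
\begin{align}
\Big|P_i\Theta(t)z-\frac{t^{k+1}}{(k+1)!}P_iA^{k+1}z\Big|&\le C(\eta+t)t^{k+1}|z|,\label{local1}\\
|P_i(A+E(t_0+t))\Theta(t)z|&\le Ct^k|z|.\label{local2}
\end{align}
\end{lemma}

\begin{proof}[Proof of (i)]
Since $|e^{At}|\le Ce^{\alpha_1t}$, the response of the linearized system to any $v\in\U$ is bounded by $C_0e^{\alpha_1t}$. As long as $|x(t)|\le2C_0e^{\alpha_1t}$, we have $H|x|\le2C_0\eta\le1$, and hence $|f(x)-Ax|\le H|x|^2$. Variation of constants then gives
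\[
|x(t)|\le C_0e^{\alpha_1t}+CH\int_0^te^{\alpha_1(t-s)}e^{2\alpha_1s}ds\le(C_0+C\eta)e^{\alpha_1t}<2C_0e^{\alpha_1t}.
\]
By continuity the bound holds on $[0,T]$. The remaining claims follow from (A1) and \eqref{horizon} with $E(t):=\int_0^1(Df(x(t)+sw(t))-A)ds$.

\noindent\textit{Proof of (ii).} The $j$-th term of the Peano--Baker series of $\Theta(t)$ is the integral of a product of $j$ values of $A+E(\cdot)$ over a simplex of volume $t^j/j!$. By \eqref{hops}, the terms with $j\le k$ do not contribute to $P_i\Theta(t)z$. Dropping $E$ from the term $j=k+1$ changes it by at most $C\eta t^{k+1}|z|$, and the remaining terms sum to at most $Ct^{k+2}|z|$. This proves \eqref{local1}. In \eqref{local2} there is one more factor from $\AG$, so the terms with $j<k$ vanish and the others sum to at most $Ct^k|z|$.
\end{proof}

The next lemma shows that the joint reach set is thin: $k$ transversal measurements determine a reachable state up to the amplitude of mode $k+1$.

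\begin{lemma}\label{thin}
Let $G$ be one of the matrices in (A3), with $k$ rows. Then
\begin{equation}\label{thin:eq}
|x'-x|\le C\big(|G(x'-x)|+\rho_{k+1}\big),\qquad\forall x,x'\in\X(T).
\end{equation}
In addition, each set $P_i\X(T)$ meets at most $C\rho_1\cdots\rho_n$ cubes of the unit grid.
\end{lemma}

\begin{proof}
If $k=d$, then $G$ is invertible and \eqref{thin:eq} is clear. Otherwise let $\theta:=\alpha_{k+1}$, and let $w(\cdot)$ be the difference of two admissible trajectories that end at $x'$ and $x$. Write $w=w_++w_-$, where $w_+$ collects the modes with real part greater than $\theta$. Put $a_\pm:=\|w_\pm\|$, and let $g(t)$ be the operator norm of $E(t)$ with respect to $\|\cdot\|$. By \eqref{var}, almost everywhere
\[
\dot a_+\ge\theta a_+-g(a_++a_-)-C,\qquad \dot a_-\le\theta a_-+g(a_++a_-)+C.
\]
Let $\gamma(t):=4\int_0^tg(s)ds$, so that $\gamma\le C\eta\le1$, and let $\psi:=a_--\gamma a_+$. Since $a_--a_+\le\psi$, we get
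\[
\dot\psi\le\theta\psi+2g(a_++a_-)-4ga_++C\le(\theta+2g)\psi+C.
\]
As $\psi(0)=0$ and $\theta\ne0$, it follows that $\psi(T)\le C\int_0^Te^{\theta s}ds\le C\rho_{k+1}$. Hence, at time $T$,
\begin{equation}\label{cone}
a_-\le C\eta a_++C\rho_{k+1}.
\end{equation}
The modes in $w_+$ span a space $V_{\theta'}$ of dimension at most $k$, on which $G$ is injective. Thus $a_+\le C|Gw_+|\le C(|Gw|+a_-)$. For small $\eta$, this and \eqref{cone} give \eqref{thin:eq}.

By Lemma \ref{difference}(i), the integer part of the first coordinate of $x_i$ takes at most $C\rho_1$ values on $\X(T)$. Once the integer parts of the first $k$ coordinates are fixed, \eqref{thin:eq} with $G=P_{i,k}$ leaves at most $C\rho_{k+1}$ values for the next one. This proves the last claim.
\end{proof}

Conversely, the reach set contains a slightly deformed box with sides of order $\rho_1,\ldots,\rho_d$.

\begin{lemma}\label{chart}
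There is $c_0>0$ with the following property. Let $\cB:=\{\zeta\in\R^d:|\zeta^k|\le c_0\rho_k,\ k=1,\ldots,d\}$. There are admissible trajectories $t\mapsto\Psi_t(\zeta)$, $\zeta\in\cB$, with zero input after time $T-\eps$ and $\Psi_t(0)=0$, such that for each $t\in[T-\eps,T]$ the map $\Psi_t-{\rm id}$ has Lipschitz constant at most $C(\eta+\eps)$ on $\cB$.
\end{lemma}

\begin{proof}
Let $T':=T-\eps\ge1$, and split $\zeta=\zeta_u+\zeta_s$ into its unstable and stable parts. Let $\Psi_t(\zeta)$ be the solution of \eqref{system} with input
\[
v(t):=\mathbf 1_{[0,1]}(t)\,e^{A(t-T')}\zeta_u+\mathbf 1_{[T'-1,T']}(t)\,e^{A(t-T')}\zeta_s.
\]
For $\zeta\in\cB$ we have $|v(t)|\le Cc_0$, so $v\in\U$ if $c_0$ is small. On $[0,T']$, the response of the linearized system to this input is
\[
y^\zeta(t)=\min\{t,1\}\,e^{A(t-T')}\zeta_u+(t-T'+1)^+e^{A(t-T')}\zeta_s.
\]
It is linear in $\zeta$, with $y^\zeta(T')=\zeta$ and $\int_0^{T'}|y^\zeta(t)|dt\le C|\zeta|$.

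Let $w(t):=\Psi_t(\zeta')-\Psi_t(\zeta)$ and $I:=\int_0^{T'}|w(t)|dt$. By \eqref{var} and variation of constants, for $t\le T'$,
\begin{equation}\label{duhamel}
|w(t)-y^{\zeta'-\zeta}(t)|\le C\eta\int_0^te^{\alpha_1(t-s)}e^{-\alpha_1(T-s)}|w(s)|ds\le C\eta e^{-\alpha_1(T-t)}I.
\end{equation}
Integration over $[0,T']$ yields $I\le C|\zeta'-\zeta|+C\eta I$, and hence $I\le C|\zeta'-\zeta|$. Now \eqref{duhamel} gives $|w(T')-(\zeta'-\zeta)|\le C\eta|\zeta'-\zeta|$. After time $T'$ both inputs vanish, so $|w(t)-w(T')|\le C\eps|w(T')|$ on $[T',T]$.
\end{proof}

\begin{corollary}\label{thick}
There are $c_1,r\in(0,1]$ such that the following hold for all $t\in[T-\eps,T]$.

\noindent(i) Let $G$ be one of the matrices in (A3), with $k$ rows. For every $\zeta\in\frac13\cB$ and $\xi\in\R^k$ with $|\xi|\le c_1\rho_k$, there is $z\in\R^d$ with
\[
Gz=\xi,\qquad|z|\le C|\xi|,\qquad B(\Psi_t(\zeta)+z;r)\subset\X(t).
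\]

\noindent(ii) For each $i$ there is an $n$-dimensional box $\cB_i\subset\frac13\cB$, independent of $t$ and of volume at least $c\rho_1\cdots\rho_n$, on which $|P_i\Psi_t(\zeta')-P_i\Psi_t(\zeta)|\ge c|\zeta'-\zeta|$. In particular, every cover of $P_i\X(T)$ by sets of diameter at most $D$ has at least $c\rho_1\cdots\rho_nD^{-n}$ members.
\end{corollary}

\begin{proof}[Proof of (i)]
By transversality, $G$ has a linear right inverse $Z:\R^k\to V_{\alpha_k}$. Every $b_j\in V_{\alpha_k}$ has $\rho_j\ge\rho_k$, so we can choose $c_1$ with $ZB(2c_1\rho_k)\subset\frac13\cB$. Let $R:=\Psi_t-{\rm id}$. By Lemma \ref{chart}, the map
\[
u\mapsto\xi-G\big(R(\zeta+Zu)-R(\zeta)\big)
\]
has Lipschitz constant at most $\frac12$ and sends $B(2|\xi|)$ into itself. For its fixed point $u$, the vector $z:=\Psi_t(\zeta+Zu)-\Psi_t(\zeta)$ satisfies $Gz=\xi$ and $|z|\le C|\xi|$. Since all $\rho_j\ge1$, there is a constant $r$ with $B(2r)\subset\frac13\cB$. The same argument at the point $\zeta+Zu\in\frac23\cB$, with the identity in place of $G$ and $Z$, shows that $B(\Psi_t(\zeta+Zu);r)\subset\Psi_t(\cB)\subset\X(t)$.

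\noindent\textit{Proof of (ii).} For $k\le n$ we have $\dim P_iV_{\alpha_k}\ge k$. We can thus successively select basis vectors $b_{j_k}\in V_{\alpha_k}$, $k=1,\ldots,n$, whose images under $P_i$ are independent. Let $\cB_i$ be the intersection of their span with $\frac13\cB$. The volume bound follows from $\rho_{j_k}\ge\rho_k$. Since $P_i$ is injective on this span, Lemma \ref{chart} gives the stated inequality. Finally, a set of diameter at most $D$ has a preimage in $\cB_i$ under $P_i\Psi_T$ of diameter at most $CD$, which gives the bound for covers.
\end{proof}

\section{Design of the Transition Control Laws}

Fix $\lambda\in(0,1)$, the share of the input that is reserved for planning, and a time step $\dt=T/\ell\le1$. Partition $\R^n$ into a grid of half-open cubes of diameter
\[
\dm:=(1-\lambda)\dt/2.
\]
The cells of agent $i$, at every step, are the cubes that meet $P_i\X(T)$. By Lemma \ref{thin} their number satisfies
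\begin{equation}\label{count}
K_i\le C\rho_1\cdots\rho_n\,\dm^{-n}.
\end{equation}

A cell configuration $\mathbf l_i=(S_j)_{j\in\Nb_i^m}$ is called \emph{realizable} if there is $\hat x\in\X(T-\dt)$ with $\hat x_j\in S_j$ for all $j\in\Nb_i^m$. For each realizable configuration we fix one such \emph{witness} $\hat x$, and define the reference trajectory $\chi(t):=\varphi(t,\hat x;0)$. The witnesses of different agents need not agree. Given its initial position $x_{i0}$ and a parameter $u_i\in B(1)$, agent $i$ applies
\begin{equation}\label{feedback}
k_{i,\mathbf l_i}(t,x;x_{i0},u_i):=f_i(\chi(t))-f_i(x)+\frac{\hat x_i-x_{i0}}{\dt}+\lambda u_i.
\end{equation}
The only continuous states in \eqref{feedback} are those of $i$ and its neighbors. The law has the structure introduced in \cite[Section 4]{BD}, where the reference trajectory is computed with the neighbors held fixed. Here all agents move along $\chi(\cdot)$, including those that $i$ does not see.

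\begin{prop}\label{upper}
There is $c_2\in(0,1]$, which depends also on $\lambda$, such that the following holds whenever $\dt\le c_2\rho_q^{-1/m}$. Let the network start from any state in $\X(T-\dt)$, and let each agent apply \eqref{feedback} for its cell configuration, with any $u_i\in B(1)$. Then all inputs have norm less than $1$ on $[0,\dt]$, and
\begin{equation}\label{endpoint}
x_i(\dt)=\chi_i(\dt)+\lambda\dt\,u_i,\qquad i\in\N,
\end{equation}
where $\chi(\cdot)$ is the reference trajectory used by agent $i$.
\end{prop}

\begin{proof}
All configurations involved are realizable. The closed loop equations decouple, and their solution is
\[
x_i(t)=\chi_i(t)+(1-t/\dt)(x_{i0}-\hat x_i)+\lambda tu_i.
\]
This gives \eqref{endpoint} and shows that the inputs are continuous in $t$. Suppose that some input has norm at least $1$, and let $t\in[0,\dt]$ be the first such time. Fix any agent $i$. After a time shift by $T-\dt$, the restrictions of $x(\cdot)$ and of its reference trajectory $\chi(\cdot)$ to $[0,t]$ are pieces of admissible trajectories. Hence Lemma \ref{difference} applies to $w:=x-\chi$.

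The states $x(0)$ and $\hat x$ occupy the same cells on $\Nb_i^m$, so $|P_i^mw(0)|\le\sqrt N\dm$. The matrix $P_i^m$ has at least $q-1$ rows, and Lemma \ref{thin} gives $|w(0)|\le C\rho_q$. We may therefore write $w(0)=z'+z$ with
\[
|z'|\le\sqrt N\dm,\qquad P_i^mz=0,\qquad|z|\le C\rho_q.
\]
By \eqref{var} we have $|w(t)-\Theta(t)w(0)|\le Ct$, and from \eqref{local2} we deduce
\[
|f_i(x(t))-f_i(\chi(t))|=|P_i(A+E)w(t)|\le C(\dm+\dt+\dt^m\rho_q)\le Cc_2.
\]
Thus the input of $i$ at time $t$ has norm at most $Cc_2+(1-\lambda)/2+\lambda$. For small $c_2$ this is less than $1$ for every $i$, which is a contradiction.
\end{proof}

We declare as successors of a realizable configuration all cubes that meet $B(\chi_i(\dt);\lambda\dt)$. This ball has the same expression for its radius as in \cite{BD}. By Proposition \ref{upper} it lies in $P_i\X(T)$, so the successors are cells, and any choice of successors by the agents is executed simultaneously by \eqref{feedback}. By induction, every path of length at most $\ell$ from the initial cells in the product of these transition systems is realized by a sampled admissible trajectory, and every shorter path can be extended. Selecting one successor for each realizable configuration, and an arbitrary cell for the others, gives maps $F_i^\kappa$ that satisfy \eqref{enforce}.

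\section{Optimal Space-Time Discretizations}

We now show that the time step of Proposition \ref{upper} and the size \eqref{count} are optimal. Fix any abstraction of degree $m$ and resolution $\eps$. Only its last $J:=\lfloor\eps/\dt\rfloor$ steps will be used. Note that
\begin{equation}\label{window}
J\dt\le\eps\le2J\dt,
\end{equation}
and put $\kappa_0:=\ell-J$, so that $\kappa_0\dt\ge T-\eps$. Both lower bounds rest on the fact that a successor cell must nearly contain a translate of the current cell.

\begin{lemma}\label{step}
Let $\kappa<\ell$ and $B(x;r)\subset\X(\kappa\dt)$. Consider cells $S_j\in\cS_j^\kappa$, $j\in\Nb_i^m$, with $S_i\subset B(x_i;r)$ and $x_j\in S_j$ for $j\ne i$. Then their successor $S':=F_i^\kappa((S_j)_j)$ satisfies
\[
S_i+\big(P_i\varphi(\dt,x;0)-x_i\big)\subset S'+B(C_1\dt).
\]
\end{lemma}

\begin{proof}
Given $y\in S_i$, let $x'$ be obtained from $x$ by replacing $x_i$ with $y$. Then $x'\in\X(\kappa\dt)$, and $x'$ occupies the given cells. By \eqref{enforce} there is $v\in\U$ with $y':=P_i\varphi(\dt,x';v)\in S'$. The difference $w(t):=\varphi(t,x';v)-\varphi(t,x;0)$ has $|w(0)|\le r\le1$, so \eqref{var} gives $|w(\dt)-w(0)|\le C_1\dt$. The $i$-th block of $w(\dt)-w(0)$ is $y'-y-(P_i\varphi(\dt,x;0)-x_i)$.
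\end{proof}

If the time step is too long, a displacement that an agent cannot see forces its cells to widen at every step.

\begin{prop}\label{lower:time}
The time step satisfies $\dt\le C\rho_q^{-1/m}$.
\end{prop}

\begin{proof}
If $s_m=N$, then $\rho_q=1$ and there is nothing to prove. Otherwise take the agent $p$ and the matrix in (A3)(c), which has $q$ rows. Apply Corollary \ref{thick}(i) with $t=T-\eps$ and $\zeta=0$, first for $\xi=0$ and then for $\xi=(0,\ldots,0,c_1\rho_q)$. We obtain $z$ with
\[
P_p^mz=0,\quad|P_pA^{m+1}z|\ge c_1\rho_q,\quad|z|\le C\rho_q,\quad B(r)\cup B(z;r)\subset\X(T-\eps).
\]
Both balls then lie in $\X(\kappa\dt)$ for all $\kappa\ge\kappa_0$. Let $\Delta:=P_p\varphi(\dt,z;0)$. Comparing with the zero trajectory, we get from \eqref{local1} with $k=m$ that
\begin{equation}\label{Delta}
|\Delta|\ge\Big(\frac{c_1}{(m+1)!}-C(\eta+\eps)\Big)\dt^{m+1}\rho_q\ge c\,\dt^{m+1}\rho_q.
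\end{equation}

We define cells $S^\kappa\in\cS_p^\kappa$ for $\kappa_0\le\kappa\le\ell$. Let $S^{\kappa_0}$ contain $0$. Given $S^\kappa$, assign to the other agents of $\Nb_p^m$ cells that contain $0$, and let $S^{\kappa+1}$ be the successor. The states $0$ and $z$ agree on $\Nb_p^m$. Hence, as long as $S^\kappa\subset B(r)$, Lemma \ref{step} applies to both and gives
\begin{equation}\label{two}
S^\kappa\cup(S^\kappa+\Delta)\subset S^{\kappa+1}+B(C_1\dt).
\end{equation}
In particular, the distance from $0$ to the cell grows by at most $C_1\dt$ per step. By induction, all the cells lie in $B((C_1+1)\eps)\subset B(r)$, so \eqref{two} holds at all $J$ steps.

By \eqref{two}, the width of the cell in the direction of $\Delta$ grows by at least $|\Delta|-2C_1\dt$ per step. The final width is at most $\eps\le2J\dt$. Thus $|\Delta|\le2(C_1+1)\dt$, and \eqref{Delta} gives the claim.
\end{proof}

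A short time step does not by itself make the cells small, because Definition \ref{abstraction} allows them to be disconnected or to overlap. We show instead that their centers must be dense on the scale $\dt$, in an average sense. To this end we position the other agents so that the successive cells of agent $i$ follow a prescribed trajectory.

\begin{prop}\label{lower:size}
Every agent satisfies $K_i\ge c\rho_1\cdots\rho_n\,\rho_q^{n/m}$.
\end{prop}

\begin{proof}
Let $\beta:=8n(1+C_1)$. If $c_1\rho_{2n}<\beta$, then $\rho_q\le\rho_{2n}\le C$, and the claim follows from Corollary \ref{thick}(ii) with $D=1$. Assume therefore that $c_1\rho_{2n}\ge\beta$.

\noindent\textit{STEP 1: Centers and widths.} For a cell $S$, consider the smallest closed axis-parallel box containing it. Let $o(S)$ be its center and $\omega(S)$ the sum of its half side lengths. Then $S\subset B(o(S);\omega(S))$ and $\omega(S)\le n\eps$. If $S+\Delta\subset S'+B(a)$, then in each coordinate the absolute value of $o(S')-o(S)-\Delta$ is at most $a$ plus the increment of the half side length. Summing over the coordinates gives
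\begin{equation}\label{centers}
|o(S')-o(S)-\Delta|\le\omega(S')-\omega(S)+na.
\end{equation}

\noindent\textit{STEP 2: Following a trajectory.} Fix $\zeta\in\cB_i$ and put $y_\kappa:=P_i\Psi_{\kappa\dt}(\zeta)$. We construct cells $S^\kappa\in\cS_i^\kappa$, $\kappa_0\le\kappa\le\ell$, starting from a cell $S^{\kappa_0}$ that contains $y_{\kappa_0}$. Write
\[
e_\kappa:=o(S^\kappa)-y_\kappa,\qquad\mu_\kappa:=\min\{|e_\kappa|,\beta\dt\}.
\]
Suppose that $\kappa<\ell$ and $S^\kappa\subset B(y_\kappa;r)$. Choose $\xi\in\R^n$ so that $\dt\,\xi$ has length $\mu_\kappa$ and is opposite to $e_\kappa$. Since $|\xi|\le\beta\le c_1\rho_{2n}$, Corollary \ref{thick}(i) for the matrix in (A3)(b) provides $z$ with
\[
P_iz=0,\qquad P_iAz=\xi,\qquad|z|\le C|\xi|,
\]
such that $x:=\Psi_{\kappa\dt}(\zeta)+z$ satisfies $B(x;r)\subset\X(\kappa\dt)$. We have $x_i=y_\kappa$, and \eqref{local1} with $k=0$ gives
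\[
|P_i\varphi(\dt,x;0)-y_{\kappa+1}-\dt\,\xi|\le C(\eta+\eps)\dt|\xi|\le\mu_\kappa/2.
\]
Assign to the other agents $j\in\Nb_i^m$ cells that contain $x_j$, and let $S^{\kappa+1}$ be the successor. From Lemma \ref{step}, \eqref{centers}, and $|e_\kappa+\dt\,\xi|=|e_\kappa|-\mu_\kappa$, we obtain
\[
|e_{\kappa+1}|\le|e_\kappa|-\mu_\kappa/2+\omega(S^{\kappa+1})-\omega(S^\kappa)+nC_1\dt.
\]
We sum these inequalities and use $|e_{\kappa_0}|\le\omega(S^{\kappa_0})$ and \eqref{window} to get
\begin{equation}\label{sum}
|e_{\kappa+1}|+\frac12\sum_{j=\kappa_0}^{\kappa}\mu_j\le n(1+C_1)\eps.
\end{equation}
It follows that $S^{\kappa+1}\subset B(y_{\kappa+1};n(2+C_1)\eps)\subset B(y_{\kappa+1};r)$, so the construction continues up to $\ell$. By \eqref{sum} and \eqref{window}, the $J$ numbers $\mu_{\kappa_0},\ldots,\mu_{\ell-1}$ have sum at most $J\beta\dt/2$. Hence $|e_\kappa|<\beta\dt$ for at least $J/2$ of these indices.

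\noindent\textit{STEP 3: Counting the cells.} For $\kappa_0\le\kappa<\ell$ and $S\in\cS_i^\kappa$, consider the relatively open set
\[
\{\zeta\in\cB_i:|P_i\Psi_{\kappa\dt}(\zeta)-o(S)|<\beta\dt\}.
\]
There are at most $JK_i$ pairs $(\kappa,S)$, and by Step 2 every $\zeta\in\cB_i$ belongs to the sets of at least $J/2$ pairs. By Corollary \ref{thick}(ii), each set has diameter at most $C\dt$, and hence $n$-dimensional volume at most $C\dt^n$. Integration over $\cB_i$ gives
\[
K_i\ge c\rho_1\cdots\rho_n\,\dt^{-n},
\]
and Proposition \ref{lower:time} completes the proof.
\end{proof}

We can now state the main result, for a general input bound. Define
\begin{equation}\label{rates}
\sigma_m:=\frac{\alpha^+_{ns_m+1}}{m},\qquad h_m:=\alpha_1^++\cdots+\alpha_n^++n\sigma_m.
\end{equation}

\begin{thm}\label{main}
Let $\G$ be strongly connected, let $m\ge1$, and assume (A1)--(A3). There are $\eta,\eps_0,c,C>0$, depending only on $A$, $\G$ and $m$, such that the following hold for all $\eps\in(0,\eps_0]$ and all $T$, $\vm$ satisfying \eqref{horizon}.

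\noindent(i) Every abstraction of \eqref{system} of degree $m$ and resolution $\eps$ over $[0,T]$ satisfies
\[
\dt\le Ce^{-\sigma_mT},\qquad K_i\ge ce^{h_mT},\quad\forall i\in\N.
\]

\noindent(ii) For every $\lambda\in(0,1)$ there is such an abstraction with
\[
\dt\ge c'e^{-\sigma_mT},\qquad K_i\le C'e^{h_mT},\quad\forall i\in\N,
\]
where $c',C'>0$ depend also on $\lambda$ and $\eps$. Its cells are congruent cubes, and its cells and transitions are the same at every step. From each realizable configuration, every cell meeting a ball of radius $\lambda\vm\dt$ around the reference endpoint is a successor. Every product path of length at most $\ell$ from the initial cells is executed by decentralized feedback laws that respect the input bound.
\end{thm}

\begin{proof}[Proof of (i)]
This follows from Propositions \ref{lower:time} and \ref{lower:size}.

\noindent\textit{Proof of (ii).} Let $\delta_0:=\min\{\eps,c_2\}\rho_q^{-1/m}$ and $\ell:=\lceil T/\delta_0\rceil$. Then $\delta_0/2\le\dt\le\delta_0$ and $\dm\le\eps$. The claims follow from Proposition \ref{upper}, the discussion after it, and \eqref{count}.
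\end{proof}

Let $\nu$ be the number of eigenvalues of $A$ with positive real part. Then $\sigma_m=0$ if and only if $ns_m\ge\nu$. In this case the time step need not shrink with the horizon, and $K_i$ has the order of the number of cells needed merely to cover $P_i\X(T)$. If $ns_m<\nu$, the time step must decay exponentially. Since it is common to all agents, the least informed agent determines the size of every model.

\begin{rem}
Part (i) remains valid if each successor map receives the exact positions of the other agents in $\Nb_i^m$. Indeed, Lemma \ref{step} and Proposition \ref{lower:time} compare only states in which these positions coincide. Thus finer decompositions for the neighbors, which \cite{BD} permits, cannot improve the rates.
\end{rem}

We next compare with \cite[Theorem 5.1]{BD}. That result uses open overapproximations of the individual reach sets, bounds $M(j)$ for $|f_j|$ on their product, and Lipschitz constants $L_1(i)$ of $f_i$ with respect to the neighbors' states on that product. Its hypotheses imply that
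\begin{equation}\label{BDconditions}
\dt<\frac{\vm}{L_1(i)(M(j)+\vm)},\quad\forall j\in\N_i,\qquad\dm(i)<2\vm\dt,
\end{equation}
where $\dm(i)$ bounds the cell diameters of agent $i$.

\begin{corollary}\label{compare}
Assume (A1)--(A3) with $m=1$, and \eqref{horizon}. For any choice of overapproximations, a discretization satisfying \eqref{BDconditions} has $\dt\le Ce^{-\alpha_1T}$ and at least
\[
c\,e^{n(\alpha_1-\sigma_1)T}\,e^{h_1T}
\]
cells per agent.
\end{corollary}

\begin{proof}
Fix $i$. By (A3)(b), the block $A_{ij}$ is nonzero for some $j\in\N_i$. The overapproximations are neighborhoods of the origin, so $L_1(i)\ge|A_{ij}|$. Corollary \ref{thick}(i) with $G=P_{j,1}$ and $\zeta=0$ gives an admissible trajectory with $|x_j(T)|\ge c_1\rho_1$. Extend it by zero to negative times. By Lemma \ref{difference}(i), there is a constant $t_1>0$ with $|x_j(T-t_1)|\le c_1\rho_1/2$. Hence $(M(j)+1)t_1\ge c_1\rho_1/2$, and \eqref{BDconditions} gives $\dt,\dm(i)\le C/\rho_1$. By Corollary \ref{thick}(ii), there are at least $c\rho_1\cdots\rho_n\,\rho_1^n$ cells.
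\end{proof}

The same lower bound on $M$ shows that a deviation estimate of order $M\dt^m$, as in \cite[Proposition 3.10]{BDdeg}, stays below $\vm$ only for time steps of order at most $e^{-\alpha_1T/m}$. According to \eqref{rates}, a larger degree helps in a second way, by moving to a later eigenvalue.

\section{Generic Networks and Examples}

We finally show that the hypotheses on $A$ exclude only a null set of unstable Jacobians. The passage from full permutation symmetry of the eigenvalues to nonvanishing minors follows the idea of \cite[Theorem 2]{Em}.

\begin{prop}\label{generic}
Let $\G$ be strongly connected. For Lebesgue almost every $A\in\AG$, the eigenvalues are simple, none lies on the imaginary axis, no three have the same real part, and (A3) holds for every $m\ge1$.
\end{prop}

\begin{proof}
Let $\Omega$ be the set of complex matrices with the zero pattern of $\AG$ and simple eigenvalues. It is the complement of a proper algebraic subset, and hence is connected and dense. Let $\tilde\Omega$ be its covering space of pairs $(A,z)$, where $z=(z_1,\ldots,z_d)$ is an ordering of the eigenvalues.

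\noindent\textit{STEP 1: The space $\tilde\Omega$ is connected.} Choose distinct numbers $a_1,\ldots,a_d$ such that for every index set $I$ with $\#I\ge2$, the polynomial $Q_I(s):=\prod_{k\in I}(s-a_k)$ has $\#I-1$ distinct critical values. This excludes only a proper algebraic set, as the polynomials $s^{\#I}-s$ show. The monodromy group of the roots of $Q_I(s)=t$ is then transitive and generated by transpositions, so it is the full symmetric group (see \cite[Section 4.4]{Se}).

The off-diagonal positions allowed in $\AG$ form a strongly connected graph on $\{1,\ldots,d\}$, so each of its edges lies on a simple cycle. Consider such a cycle, with vertex set $I$. Let $D_t$ be obtained from $D:={\rm diag}(a_k)$ by placing the entries $t,1,\ldots,1$ along the cycle. Its characteristic polynomial is $(Q_I(s)-t)\prod_{k\notin I}(s-a_k)$. The spectrum is constant on the segment from $D$ to $D_0$, and $D_t\in\Omega$ for all but finitely many $t$. Hence loops in $\Omega$ based at $D$ realize every permutation of the $a_k$, $k\in I$, while fixing the other eigenvalues. In particular, they realize the transposition of the two ends of every edge. These transpositions generate all permutations, which proves the claim.

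\noindent\textit{STEP 2: Nonvanishing.} Consider a holomorphic function on $\tilde\Omega$ that is not identically zero. By Step 1 it does not vanish identically on any local sheet, so its real zeros on each sheet form a null set. Thus, for almost every real $A$, it is nonzero for \emph{all} orderings of the eigenvalues. The functions $z_1$, $z_1+z_2$, $z_1+z_2-2z_3$ and $z_1+z_2-z_3-z_4$, whenever defined, are not identically zero on diagonal matrices. Since nonreal eigenvalues of a real matrix occur in conjugate pairs, this gives the claims on the spectrum.

Let $G(A)$ be one of the matrices in (A3), with $k$ rows. It has rank $k$ when $A_{ij}$ is the identity for $j\in\N_i$ and zero otherwise. This is clear for (a) and (b). For (c), strong connectivity gives an agent $j\in\Nb_p^{m+1}\setminus\Nb_p^m$, and the block $(A^{m+1})_{pj}$ is a positive multiple of the identity. By density, $G(A)$ has rank $k$ for some $A\in\Omega$, and then some $k$ eigenvectors of this $A$ have independent images.

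Let $\Pi(A,z)$ be the spectral projection for $z_1,\ldots,z_k$, which is holomorphic on $\tilde\Omega$. We have shown that some $k\times k$ minor of $G(A)\Pi(A,z)$ is not identically zero. Hence, for almost every real $A$, the matrix $G(A)$ sends any $k$ independent eigenvectors to a basis of $\mathbb C^k$. The complexification of each $V_\theta$ is spanned by eigenvectors, so $G(A)$ is transversal.
\end{proof}

Since $ns_1+1\ge3$, it follows that $\sigma_1<\alpha_1$ for almost every $A\in\AG$ with $\alpha_1>0$. The loss in Corollary \ref{compare} is therefore exponential in $T$ for almost every unstable Jacobian, on every strongly connected graph.

\begin{example}
Consider eight scalar agents on a path,
\[
\dot x_i=x_{i-1}+x_{i+1}-x_i^3+v_i,\qquad x_0=x_9=0.
\]
Here $\alpha_k=2\cos(k\pi/9)$, $b_k=(\sin(ik\pi/9))_i$, and $s_m=\min\{m+1,8\}$. The ratio $\sin(k\phi)/\sin\phi$ is a polynomial of degree $k-1$ in $\cos\phi$. By the Vandermonde determinant, any $k$ coordinates are independent on the span of $b_1,\ldots,b_k$, so all coordinate projections are transversal. This gives (A3)(a). It also gives (c) with $p=1$, since that matrix has the same row space as the projection on the first $m+2$ coordinates. For (b), the determinant on $b_1,b_2$ is $(\alpha_2-\alpha_1)\sin(i\pi/9)\sin(2i\pi/9)\ne0$. Under \eqref{horizon} we obtain the following exponential rates.
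\begin{center}
\begin{tabular}{lcc}
 & number of steps & cells per agent\\ \hline
conditions of \cite{BD} & at least $\alpha_1\approx1.879$ & at least $2\alpha_1\approx3.759$\\
optimum, $m=1$ & $\alpha_3=1$ & $\approx2.879$\\
optimum, $m=2$ & $\alpha_4/2\approx0.174$ & $\approx2.053$\\
optimum, $m\ge3$ & $0$ & $\approx1.879$
\end{tabular}
\end{center}
\end{example}

\begin{example}
Let $a>0$ and $N\ge3$, and consider agents in $\R^n$ with
\[
\dot x_i=ax_i+x_{i+1}-x_{i-1}+v_i,\qquad x_0=x_{N+1}=0.
\]
The matrix $A-aI$ is skew-symmetric, so all $\alpha_k$ equal $a$ and transversality means full row rank. Thus (A1)--(A3) hold with $H=0$, and $\sigma_1=a$, $h_1=2na$. With balls of radius $C\vm e^{aT}$ as overapproximations, \cite[Theorem 5.1]{BD} admits a time step of order $e^{-aT}$ and diameters of order $\vm e^{-aT}$, which give $O(e^{2naT})$ cells. By Theorem \ref{main}(i), no abstraction of degree one and resolution at most $\eps_0$ improves these orders. The result of \cite{BD} is therefore sharp for this network.
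\end{example}

\section{Conclusions and Future Work}

For strongly connected networks that start at a generic unstable equilibrium, and for horizons satisfying \eqref{horizon}, we have determined the optimal time step and size of fine decentralized abstractions up to constant factors. The cost of decentralization is governed by the eigenvalue with index $ns_m+1$. The conditions of \cite{BD} are governed by the first eigenvalue, which is optimal for some networks and exponentially conservative for almost all.

Several questions remain. Our witnesses are selected offline from the joint reach set, and we have not addressed their efficient or decentralized computation. The lower bounds concern transitions that depend on the current cells and are valid at every reachable state, and they do not cover models with additional memory. Finally, it would be interesting to know whether \eqref{intro} holds along trajectories far from an equilibrium, with Lyapunov exponents in place of the $\alpha_k$.

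\end{document}
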